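# A short proof of the oracle property of penalized robust estimating equations for longitudinal data

Claude

*Autonomous unpublished manuscript*

*AMS subject classification:* 62F12, 62J07

*Keywords:* Longitudinal data; Oracle property; Penalized estimating equation; Zero crossing

## Abstract

Fan, Qin and Zhu (2012) showed that a penalized robust estimating equation for longitudinal data has a $\sqrt n$-consistent zero-crossing solution, and that every such solution is sparse and asymptotically normal. We give a short elementary proof. A variance bound replaces the Donsker theorem, and one sign argument characterizes all $\sqrt n$-consistent solutions, so the three assertions follow together. The setting is the original one: fixed dimension, independent subjects, known nuisance parameters and Lipschitz scores. Three hypotheses are taken in the form in which the original proof uses them. The expansion of the mean score holds at the scale $n^{-1/2}$, the bound on the penalty is uniform at that scale, and the active block of the derivative matrix is nonsingular. We show that the first two clarifications cannot be dropped and that the third is necessary for the conclusion.

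## 1. Introduction

Repeated measurements on one subject are correlated, and their joint likelihood is seldom specified. Marginal regression models for such data are therefore usually fitted by estimating equations [9]. Bounded scores and covariate weights protect these equations against outliers [2,7]. Adding the derivative of a penalty, such as SCAD [3] or the adaptive lasso [12], lets them select variables as well. Penalized estimating equations were studied by Fu [5], and Johnson et al. [8] gave a general theory based on zero crossings. Fan, Qin and Zhu [4] combined robustness with penalization and established the oracle property of the resulting estimator.

The proof in [4] has two stages. The first linearizes the estimating function by means of a Donsker theorem, as in the standard treatment of Lipschitz estimating equations [11, Theorems 5.21 and 19.5]. The second follows Johnson et al. [8], the closest earlier work, where the linearization is a hypothesis. It consists of three separate arguments: a check of a candidate solution, a probability decomposition for sparsity, and a Taylor expansion of the penalty for normality. More recently, Gauss and Nagler [6] treated a diverging number of parameters. Their theory requires a curvature condition not assumed here, and it uses chaining inequalities.

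In this paper we shorten both stages. Over distances of order $n^{-1/2}$, an increment of the normalized estimating function has variance $O(1/n)$. A finite net then gives the linearization, with no entropy bound, chaining or weak convergence of processes, and without identically distributed subjects. Next, we read the definition of a zero crossing as an equivalence. In an active coordinate it says that the score is negligible, and in an inactive coordinate it says that the estimate is zero. Existence, sparsity and normality are immediate from this, and the penalty is never expanded. The only limit theorem we quote is Lyapunov's central limit theorem.

The ingredients have precedents. Passing from pointwise to uniform convergence by a Lipschitz bound is classical; see Newey [10], and Bickel [1] for a related discretization in robust regression. The candidate solution, and the idea that the penalty dominates the score near zero, come from [8] and [3]. Our contribution is the two-sided criterion of Lemma 2 and the resulting self-contained proof.

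Read word for word, the conditions printed in [4] do not imply its theorem. We state them as its proof uses them and mark the three places where this matters. With that reading we prove the whole theorem.

Section 2 gives the conditions and results. Section 3 explains why the three clarifications are needed, and Section 4 concludes. The complete proof is in the Appendix and does not use Section 3.

## 2. Main results

### 2.1. Penalized robust estimating equation

Let $Y_i=X_i\beta_0+\epsilon_i$, $i=1,\dots,n$, be the responses of independent subjects. Here $X_i$ is an $m_i\times d$ matrix, and $\beta_0$ is an interior point of the parameter set $\Theta\subseteq\mathbb R^d$. The robust estimating function is

$$
U_n^R(\beta)=\sum_{i=1}^n u_i(\beta),\qquad 
u_i(\beta)=X_i^TV_i^{-1}W_i\big\{\psi\big(\sigma^{-1}(Y_i-X_i\beta)\big)-C_i\big\}. \tag{2.1}
$$

The score $\psi$, for example Huber's, acts componentwise. The matrix $V_i$ carries the working correlation, $W_i$ is a diagonal matrix of weights, and $C_i$ is chosen so that $Eu_i(\beta_0)=0$. As in the asymptotic theory of [4], the design and the nuisance parameters are held fixed. The only features of (2.1) that we use are that the $u_i$ are independent and are centered at $\beta_0$.

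The penalized estimating function $U_n^P$ has components

$$
U_j^P(\beta)=U_j^R(\beta)-n\,q_{n,j}(|\beta_j|)\operatorname{sgn}(\beta_j),\qquad j=1,\dots,d, \tag{2.2}
$$

where $q_{n,j}=q_{\lambda_n,j}$ is typically the derivative of a penalty. With $e_j$ the $j$th unit vector, put

$$
\Pi_j(\beta)=\limsup_{\epsilon\downarrow0}\;n^{-1}U_j^P(\beta+\epsilon e_j)\,U_j^P(\beta-\epsilon e_j).
$$

A sequence $\hat\beta=\hat\beta_n$ is a *solution* of $U_n^P(\beta)=0$ if, for each $j$,

$$
P\{\Pi_j(\hat\beta)>\eta\}\to0\quad\text{for every }\eta>0. \tag{2.3}
$$

This is the zero-crossing definition (2.4) of [4]. The limit in $n$ is taken in probability, as in the proof given there. The upper limit in $\epsilon$ avoids assuming that a limit exists.

### 2.2. Asymptotic properties

Order the coordinates so that $\beta_{0j}\ne0$ exactly when $j\le s$. For a vector $v$, let $v_{(1)}$ be its first $s$ components and $v_{(2)}$ the rest. For a matrix $A$, let $A_{11}$ be its leading $s\times s$ block. We use the Euclidean norm and its operator norm, and write

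$$
\kappa_n(\beta)=n^{-1}EU_n^R(\beta),\qquad Z_n=n^{-1/2}U_n^R(\beta_0).
$$

The conditions are numbered as in [4].

**(C.1)** On a neighborhood of $\beta_0$, $\|u_i(\beta)-u_i(\beta')\|\le L_i\|\beta-\beta'\|$, where $n^{-1}\sum_{i=1}^n EL_i^2\le K^2$ for a constant $K$.

**(C.2)** There is a matrix $D$ such that $\sqrt n\,\kappa_n(\beta_0+t/\sqrt n)\to Dt$ for each $t\in\mathbb R^d$.

**(C.3)** $E\|U_n^R(\beta_0)\|^2<\infty$ and, for some $\delta>0$,

$$
\sum_{i=1}^nE\|u_i(\beta_0)\|^{2+\delta}\Big/\big\{E\|U_n^R(\beta_0)\|^2\big\}^{1+\delta/2}\to0 .
$$

**(C.4)** $n^{-1}\sum_{i=1}^n\operatorname{Cov}\{u_i(\beta_0)\}\to B$, a positive definite matrix.

**(C.5)** For $j\le s$, $q'_{n,j}(|\beta_{0j}|)\to0$ and, for every $M>0$,

$$
a_{nj}(M):=\sup_{|x|\le M}\sqrt n\,\big|q_{n,j}(|\beta_{0j}+x/\sqrt n|)\big|\to0 .
$$

**(C.6)** For $j>s$ and every $M>0$,

$$
c_{nj}(M):=\inf_{0<x\le M}\sqrt n\,q_{n,j}(x/\sqrt n)\to\infty .
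$$

The penalty may depend on the data. In that case the limits in (C.5) and (C.6) are in probability.

**Remark.** Conditions (C.1), (C.3), (C.4) and (C.6) are no stronger than their counterparts in [4]. The three clarifications are as follows.

(i) In [4], $\kappa_n$ is assumed to have derivative $D$ at $\beta_0$, and the limit in (C.2) is then used in the proof of the lemma. The limit follows from differentiability if $\kappa_n$ does not depend on $n$. It also follows if the $\kappa_n$ have uniformly bounded second derivatives near $\beta_0$, as with Gaussian errors, Huber's score and bounded $m_i$, $X_i$, $W_i$ and $V_i^{-1}$.

(ii) In [4], the limit $\sqrt n\,q_{n,j}\to0$ is assumed at each fixed nonzero argument and then applied at estimators, which is what the supremum in (C.5) permits. The pointwise limit implies the uniform one whenever $q_{n,j}$ is monotone on $(0,\infty)$: compare with two fixed points on either side of $|\beta_{0j}|$. Conditions (C.5) and (C.6) hold for the SCAD and hard penalties when $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. They hold for the adaptive lasso, $q_{n,j}=\lambda_n/|\tilde\beta_j|$, when $\tilde\beta$ is $\sqrt n$-consistent, $\sqrt n\lambda_n\to0$ and $n\lambda_n\to\infty$.

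(iii) In [4], $D$ is assumed nonsingular, but the proof begins by inverting $D_{11}$. We assume that $D_{11}$ is nonsingular and do not need $D$ to be.

The first lemma is the linearization. Define

$$
R_n(t)=n^{-1/2}U_n^R(\beta_0+t/\sqrt n)-Z_n-Dt .
$$

**Lemma 1.** *Under (C.1) and (C.2), $E\sup_{\|t\|\le M}\|R_n(t)\|\to0$ for every $M>0$.*

The second lemma describes all $\sqrt n$-consistent solutions.

**Lemma 2.** *Assume (C.1)–(C.6), and let $\hat t=\sqrt n(\hat\beta-\beta_0)=O_p(1)$. Then $\hat\beta$ is a solution if and only if*

$$
P\{\hat t_{(2)}=0\}\to1\qquad\text{and}\qquad Z_{n(1)}+D_{11}\hat t_{(1)}=o_p(1). \tag{2.4}
$$

Following [4], put

$$
\Sigma_{11}=\operatorname{diag}\{-q'_{n,j}(|\beta_{0j}|)\operatorname{sgn}(\beta_{0j})\}_{j\le s},\qquad 
b_n=-\big(q_{n,j}(|\beta_{0j}|)\operatorname{sgn}(\beta_{0j})\big)_{j\le s}.
$$

**Theorem** (Fan, Qin and Zhu [4]). *Assume (C.1)–(C.6), with $D_{11}$ nonsingular.*

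*(a) The equation $U_n^P(\beta)=0$ has a solution $\hat\beta=\beta_0+O_p(n^{-1/2})$.*

*(b) Every $\sqrt n$-consistent solution satisfies $P\{\hat\beta_j=0\text{ for all }j>s\}\to1$.*

*(c) Every $\sqrt n$-consistent solution satisfies*

$$
\sqrt n\,(D_{11}+\Sigma_{11})\big\{\hat\beta_{(1)}-\beta_{0(1)}+(D_{11}+\Sigma_{11})^{-1}b_n\big\}\to N(0,B_{11})
$$

*in distribution.*

## 3. Role of the conditions

We take the three points of the Remark in turn. Both examples use the location model $y_i=1+\epsilon_i$, with $d=s=m_i=1$ and $X_i=V_i=W_i=\sigma=1$. Let $q_n^S$ be the SCAD derivative with $\lambda_n=n^{-1/4}$.

*(i) Differentiability of each $\kappa_n$ is not enough.* Take $q_n=q_n^S$ and Huber's score with cutoff $2$. Put $r_i=2-1/i$. Let $\epsilon_i$ equal each of $\pm r_i$ with probability $p_i=1/(2r_i^2)$, and $0$ otherwise. These errors have mean $0$ and variance $1$. For $0\le h\le2$,

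$$
Eu_i(1+h)=-h+p_i(h-1/i)_+,
$$

and the left side is odd in $h$. Thus every $\kappa_n$ has derivative $-1$ at $\beta_0=1$. The printed conditions hold with $D=-1$ and $B=1$, and they would give the limit $N(0,1)$ for $\sqrt n(\hat\beta-1)$. But $p_i\to1/8$, so (C.2) holds with $D=-7/8$. By the Theorem, the true limit is $N(0,64/49)$.

*(ii) Pointwise convergence of the penalty is not enough.* Take standard normal errors and $\psi(x)=x$. Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $[-1,1]$, and put

$$
q_n(\theta)=q_n^S(\theta)+\sqrt n\,(\theta-1)^2\chi\big(n^{1/4}(\theta-1)\big).
$$

For each fixed $\theta>0$ we have $q_n(\theta)=q_n'(\theta)=0$ for large $n$, and all the printed conditions hold. However, for $|t|<n^{1/4}$,

$$
n^{-1/2}U_n^P(1+t/\sqrt n)\le Z_n-t-t^2\le Z_n+\tfrac14 .
$$

On the event $Z_n<-2$, whose probability is a positive constant, $\Pi_1\ge1$ throughout this range. So no $\sqrt n$-consistent solution exists.

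*(iii) Nonsingularity of $D_{11}$ is necessary.* Assume (C.1)–(C.6), and suppose $v^TD_{11}=0$ with $v\ne0$. By Lemma 2, a $\sqrt n$-consistent solution would force $v^TZ_{n(1)}=o_p(1)$. This is impossible, because $v^TZ_{n(1)}$ has a normal limit with variance $v^TB_{11}v>0$. So the assumption excludes no case in which (a) holds.

## 4. Conclusion

Under (C.1)–(C.6), with $D_{11}$ nonsingular, the oracle theorem of [4] reduces to a variance bound and a comparison of signs. The argument applies to any sum of independent estimating functions, centered at $\beta_0$, that meets these conditions. As in [4], the solutions are asymptotic zero crossings and the dimension is fixed. Estimated nuisance parameters and the convergence of numerical algorithms are outside the scope of the theorem.

## Appendix. Proofs

**Proof of Lemma 1.** Take $n$ so large that (C.1) applies at $\beta_0+t/\sqrt n$ for all $\|t\|\le M$. For each such $t$, (C.2) gives $ER_n(t)\to0$. Independence and (C.1) give

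$$
E\|R_n(t)-ER_n(t)\|^2\le\frac1n\sum_{i=1}^nE\|u_i(\beta_0+t/\sqrt n)-u_i(\beta_0)\|^2\le\frac{K^2M^2}{n}.
$$

Hence $E\|R_n(t)\|\to0$. By (C.1), $R_n$ is Lipschitz on the ball $\|t\|\le M$ with constant $n^{-1}\sum_iL_i+\|D\|$, whose mean is at most $K+\|D\|$. If $T$ is a finite $\eta$-net of the ball, then

$$
E\sup_{\|t\|\le M}\|R_n(t)\|\le\sum_{t\in T}E\|R_n(t)\|+(K+\|D\|)\eta .
$$

Let $n\to\infty$ and then $\eta\to0$. $\square$

**Proof of Lemma 2.** By (C.4), $E\|U_n^R(\beta_0)\|^2\sim n\operatorname{tr}B$, so (C.3) says that $\sum_iE\|u_i(\beta_0)\|^{2+\delta}=o(n^{1+\delta/2})$. For independent centered vectors with average covariance tending to $B$, this is the hypothesis of Lyapunov's central limit theorem (a special case of [11, Proposition 2.27]). Therefore

$$
Z_n\to N(0,B)\quad\text{in distribution}. \tag{A.1}
$$

Put $M_n=1+\|\hat t\|$. The limits in Lemma 1, (C.5) and (C.6) remain valid in probability with $M_n$ in place of $M$, because the quantities involved are monotone in $M$ and $M_n=O_p(1)$. In particular,

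$$
g:=n^{-1/2}U_n^R(\hat\beta)=Z_n+D\hat t+o_p(1)=O_p(1). \tag{A.2}
$$

With probability tending to one, $\hat\beta$ lies in the interior of the neighborhood in (C.1), where $U_n^R$ is continuous. On this event, for fixed $n$ and $\epsilon\downarrow0$, the two factors in $\Pi_j(\hat\beta)$ are

$$
F_\pm:=n^{-1/2}U_j^P(\hat\beta\pm\epsilon e_j)=g_j-\sqrt n\,q_{n,j}(|\hat\beta_j\pm\epsilon|)\operatorname{sgn}(\hat\beta_j\pm\epsilon)+o(1),
$$

and both points $\hat\beta_j\pm\epsilon$ are eventually within $M_n/\sqrt n$ of $\beta_{0j}$.

*Case $j\le s$.* Here $|F_\pm-g_j|\le a+o(1)$, where $a=a_{nj}(M_n)=o_p(1)$. So

$$
|\Pi_j(\hat\beta)-g_j^2|\le2a|g_j|+a^2=o_p(1).
$$

Thus (2.3) holds for this $j$ if and only if $g_j=o_p(1)$.

*Case $j>s$.* With probability tending to one, $c_{nj}(M_n)>|g_j|+1$. Then, for all small $\epsilon$, we have $|F_\pm|>1$, and the sign of $F_\pm$ is opposite to that of $\hat\beta_j\pm\epsilon$. Consequently

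$$
\Pi_j(\hat\beta)\ge1\ \text{ if }\hat\beta_j\ne0,\qquad \Pi_j(\hat\beta)\le-1\ \text{ if }\hat\beta_j=0 .
$$

Thus (2.3) holds for this $j$ if and only if $P\{\hat\beta_j=0\}\to1$.

So $\hat\beta$ is a solution exactly when $P\{\hat t_{(2)}=0\}\to1$ and $g_{(1)}=o_p(1)$. By (A.2), this is (2.4). $\square$

**Proof of Theorem.** (a) The choice $\hat t_{(1)}=-D_{11}^{-1}Z_{n(1)}$, $\hat t_{(2)}=0$ is $O_p(1)$ by (A.1) and satisfies (2.4). By Lemma 2, $\hat\beta=\beta_0+\hat t/\sqrt n$ is a solution. (On the event of vanishing probability that this point lies outside $\Theta$, replace it by $\beta_0$.)

(b) This is the first half of (2.4).

(c) By (C.5), $\Sigma_{11}$ and $\sqrt n\,b_n$ are $o_p(1)$, so $D_{11}+\Sigma_{11}$ is invertible with probability tending to one. By the second half of (2.4), the expression in (c) equals

$$
(D_{11}+\Sigma_{11})\hat t_{(1)}+\sqrt n\,b_n=-Z_{n(1)}+o_p(1),
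$$

which tends to $N(0,B_{11})$ by (A.1). $\square$
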